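# Equitable and Optimal Transport with Infinitely Many Agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** Equitable and optimal transport (EOT) divides a transport task among agents with different costs so that the largest individual cost is as small as possible. Scetbon, Meunier, Atif and Cuturi proved strong duality for finitely many agents, two marginals, and lower semi-continuous costs that are bounded below. We extend their theorem to an arbitrary Polish probability space of agents, any finite number of marginals, and Borel costs. Strong duality holds for every real-valued Borel cost of constant sign, with no continuity, boundedness or moment assumption. For costs of mixed sign it holds under an integrability condition, or when the population is finite and the cost is bounded below. Otherwise it can fail, even for continuous costs. We also identify the dual value when there is a gap, and give conditions under which it is attained.

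## 1 Introduction

Optimal Transport (OT) looks for the cheapest way to match distributions under a single cost. Scetbon, Meunier, Atif and Cuturi [14] introduced EOT, in which $N$ agents share this task and the cost of the most burdened agent is minimized. Nonnegative costs describe a division of work. Negative costs describe a fair division of goods that are consumed in pairs. Their main theorem [14, Theorem 1] states that, for lower semi-continuous costs $c_1,\dots,c_N$ bounded below,

$$
\inf_{\sum_i\gamma_i\in\Pi(\mu,\nu)}\max_i\int c_i\,d\gamma_i=\sup\Big\{\int f\,d\mu+\int g\,d\nu:\ f\oplus g\le\lambda_ic_i\ \text{ for all } i\Big\}.\tag{1}
$$

Here $\Pi(\mu,\nu)$ is the set of couplings, $\lambda$ ranges over the probability simplex, and $f,g$ are bounded and continuous.

Large economies are commonly modeled with a continuum of agents [1]. A continuum also appears when the agents are the instants of a time interval. The proof of (1) does not extend to these settings. It applies a minimax theorem on a compact set of plans, and with infinitely many agents a sequence of plans can concentrate on a vanishing part of the population. Moreover, the objective becomes an essential supremum, whose multipliers are a priori only finitely additive. Finally, a plan that satisfies all but a small fraction of the agents is no approximate solution, since the objective is decided by the agents left out.

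**Contributions.** We prove duality with an ordinary probability density as the weight on the agents.

- In Section 3.2, we extend (1) to arbitrary populations, Borel costs and $m\ge2$ marginals. We give a counterexample for costs of mixed sign. We also show that, unless both problems are infeasible, the dual value is the value of the primal problem in which a vanishing amount of mass may be left untransported.
- In Section 3.3, we prove dual attainment under an integrability condition when the value is positive, and deduce that optimal plans are equitable. Both conclusions can fail for goods.

Section 4 gives two applications. The main new tool is an exchange argument (Lemma 3). It turns allocations that satisfy most agents into one that satisfies almost every agent, using only $1+\varepsilon$ times the resources.

## 2 Related Work

**Equitable transport.** Huang, Ma and Lai [8] analyzed the algorithm proposed in [14], and Lau, Ma and Uribe [11] studied a decentralized version. Both works concern finite discrete problems. To our knowledge, (1) is the most general duality theorem available for EOT.

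**Duality for measurable costs.** For one agent, Kellerer [9] proved duality with any number of marginals for lower semi-continuous costs bounded below, and for Borel costs dominated by a sum of integrable functions. With two marginals, Beiglböck and Schachermayer [5] treated nonnegative Borel costs that are finite almost everywhere and admit a plan of finite cost. Beiglböck, Léonard and Schachermayer [3] showed that, for every nonnegative Borel cost, the dual value is a limit of partial transport values. Our relaxed problem is modeled on theirs. Theorems 1 and 2 contain the equalities of values in [5] and [3] as the case of one agent and two marginals. We do not know a reference for Theorem 1(ii) with three or more marginals, even for one agent.

**Large populations.** The nonatomic assignment model [7] has a duality theory for a continuum of agents, with total surplus as the objective. The egalitarian objective instead imposes one constraint on the cost of each agent, and leaves free the mass that the agent carries.

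**Techniques.** Discarding the singular part of a multiplier on $L^\infty$ is a classical idea [6, 13], and finitely additive multipliers were used in OT in [4]. Our use of Komlós' theorem follows [3, 5]. Completing a matching by changes of summable size is familiar from measurable matching theory [12]. The estimate that controls these changes in Lemma 3 is a level-set iteration in the spirit of De Giorgi.

## 3 Equitable and Optimal Transport for a Population

**Notations.** Let $\mathcal A,\mathcal X_1,\dots,\mathcal X_m$, with $m\ge2$, be Polish spaces carrying Borel probability measures $\rho,\mu_1,\dots,\mu_m$. The points of $\mathcal A$ are the agents. Put

$$
\mathcal X=\prod_k\mathcal X_k,\qquad \mathcal Z=\mathcal A\times\mathcal X,\qquad \bar\mu=\bigotimes_k\mu_k,\qquad \bar\mu_{-k}=\bigotimes_{l\ne k}\mu_l .
$$

For $f=(f_1,\dots,f_m)$, write $\oplus f(x)=\sum_kf_k(x_k)$ and $J(f)=\sum_k\int f_k\,d\mu_k$.

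Let $\mathcal M$ be the cone of finite positive Borel measures $\gamma$ on $\mathcal Z$ whose marginals are absolutely continuous with respect to $\rho,\mu_1,\dots,\mu_m$. We denote their densities by $q^\gamma,p_1^\gamma,\dots,p_m^\gamma$, and the total mass by $|\gamma|$. We disintegrate $\gamma=\rho(da)\gamma_a(dx)$. The measure $\gamma_a$, of mass $q^\gamma(a)$, is the share of agent $a$. We call $\gamma$ a *plan* if $p_k^\gamma=1$ for all $k$, and a *partial plan* if $p_k^\gamma\le1$ for all $k$.

Relations between functions on $\mathcal A$ or $\mathcal X_k$ are understood almost everywhere. A subset of $\mathcal Z$ is *negligible* if it is contained in $\{a\in A'\}\cup\bigcup_k\{x_k\in X_k'\}$ for null sets $A',X_1',\dots,X'_m$. A property holds *quasi-everywhere* (q.e.) if it holds outside a negligible set. Measures in $\mathcal M$ vanish on negligible sets.

### 3.1 Primal Formulation

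A *cost* is a Borel function $c:\mathcal Z\to\mathbb R\cup\{+\infty\}$. We write $c_a=c(a,\cdot)$. The *load* of agent $a$ is

$$
L^\gamma(a)=\int c_a\,d\gamma_a\in[-\infty,+\infty],
$$

with the value $+\infty$ whenever $\int c_a^+\,d\gamma_a=+\infty$.

**Definition 1.** The primal value and the relaxed primal value are

$$
\mathrm{EOT}_c=\inf_{\gamma\text{ plan}}\ \operatorname*{ess\,sup}_a L^\gamma(a),
\qquad
\mathrm{EOT}^{\rm rel}_c=\sup_{\varepsilon>0}\ \inf_{\substack{\gamma\text{ partial plan}\\ |\gamma|\ge1-\varepsilon}}\ \operatorname*{ess\,sup}_a L^\gamma(a).
$$

Clearly $\mathrm{EOT}^{\rm rel}_c\le\mathrm{EOT}_c$. The relaxation may leave some mass untransported, but it still controls the load of almost every agent.

### 3.2 Dual Formulation

A pair $(\lambda,f)$ is *admissible* if $\lambda:\mathcal A\to[0,\infty)$ and $f_k:\mathcal X_k\to\mathbb R$ are Borel and integrable, and

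$$
\oplus f(x)\le\lambda(a)\,c(a,x)\qquad\text{q.e. on }\{c<\infty\}.
$$

The dual value is

$$
\mathrm D_c=\sup\Big\{J(f):\ (\lambda,f)\text{ admissible},\ \int\lambda\,d\rho=1\Big\}.
$$

Our main result is proved in Appendix A.3.

**Theorem 1 (Strong Duality).** *The equality $\mathrm{EOT}_c=\mathrm D_c$ holds in each of the following cases.*

- *(i) The agents $a$ with $\int c_a^+\,d\bar\mu<\infty$ have positive measure.*
- *(ii) $c\ge0$, and the agents $a$ with $c_a<\infty$ $\bar\mu$-a.e. have positive measure.*
- *(iii) $\mathcal A$ is finite, $c$ is bounded below, and the agents $a$ with $c_a<\infty$ $\bar\mu$-a.e. have positive measure.*

*In particular, it holds for every real-valued Borel cost of constant sign and for every bounded Borel cost.*

**Remark 1.** To recover (1) for real-valued costs, use case (iii) with $m=2$, $\rho$ uniform on $\{1,\dots,N\}$ and $c(i,\cdot)=c_i/N$. The measure $\gamma_i$ in (1) is $\gamma(\{i\}\times\cdot)$, and $\lambda_i=\lambda(i)/N$. If the $c_i$ are lower semi-continuous, so is $\min_i\lambda_ic_i$. The classical Kantorovich theorem [15, Theorem 1.3] then shows, for each $\lambda$, that bounded continuous potentials give the same supremum.

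The hypotheses of (1) are not sufficient for an infinite population, as we show in Appendix A.4.

**Proposition 1 (A duality gap).** *There are countable discrete spaces $\mathcal A,\mathcal X_1,\mathcal X_2$, probability measures on them, and a real-valued cost $c\ge-1$ such that $\mathrm D_c\le0$ and $1/8\le\mathrm{EOT}_c\le1/6$.*

The next theorem shows that such a gap is caused by the last vanishing fraction of the mass. It is the main step toward Theorem 1 and is proved in Appendix A.2.

**Theorem 2 (Duality for arbitrary costs).** *For every cost, $\mathrm{EOT}^{\rm rel}_c=\mathrm D_c$, unless $\mathrm{EOT}^{\rm rel}_c=+\infty$ and $\mathrm D_c=-\infty$.*

The exception is the usual one in linear programming, where both problems are infeasible. It does not occur if $c$ is bounded below.

### 3.3 Optimality and Equitability

In [14, Proposition 3], dual solutions are obtained for finitely many continuous costs of constant sign on compact spaces. For a general population, the sign of the value matters. The following two statements are proved in Appendices A.5 and A.6.

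**Theorem 3 (Dual attainment).** *Assume condition (i) of Theorem 1.*

1. *If $\mathrm{EOT}_c>0$, or if $\mathcal A$ is finite and $\mathrm{EOT}_c>-\infty$, then the dual problem has a solution $(\lambda,f)$.*
2. *If $\mathrm{EOT}_c>0$ and $c$ is real-valued, then $\lambda>0$ almost everywhere. In this case a plan $\gamma$ is optimal if and only if $L^\gamma$ is almost everywhere constant and $\oplus f=\lambda c$ holds $\gamma$-almost everywhere.*

**Proposition 2 (Non-attainment).**

1. *There is a bounded lower semi-continuous cost $c\le0$ for which the dual problem has no solution and some optimal plan has nonconstant loads.*
2. *There is a real-valued continuous cost $c>0$ with $\mathrm{EOT}_c=1$ for which the dual problem has no solution.*

## 4 Applications

**Fair Division of Several Cakes.** Let $H\subset\mathcal Z$ be Borel, and say that agent $a$ accepts the tuple $x$ if $(a,x)\in H$. Apply Theorem 1 to $c=-\mathbf 1_H$. The supremum of the masses of acceptable tuples that can be guaranteed to almost every agent equals

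$$
\inf\Big\{J(h):\ \oplus h\ge\lambda\mathbf 1_H\ \text{ q.e. for some probability density }\lambda\Big\},
$$

where the $h_k$ are integrable. This is a Hall-type theorem for Borel hypergraphs in which only a null set of agents is left unsatisfied.

The supremum need not be attained. Take $H=\{x_1<a\}$ with uniform measures on $[0,1]$. Every guarantee $s<1$ is achieved by giving agent $a$ the mass $s$ at $x_1=sa$. The guarantee $1$ would require a coupling of two uniform laws with $x_1<a$ almost surely, which is impossible.

**Sequential Optimal Transport in Continuous Time.** In [14], a shipment is spread over $N$ days with a cost that depends on the wind. Let time now range over $\mathcal A=[0,1]$ with Lebesgue measure. Let $a\mapsto\omega_a$ be any Borel function with values in the unit ball of $\mathbb R^2$, and set

$$
c_a(x,y)=\|y-x\|-0.7\langle\omega_a,y-x\rangle .
$$

If $\mu_1\ne\mu_2$ have finite first moments, then condition (i) holds and $\mathrm{EOT}_c\ge0.3\,W_1(\mu_1,\mu_2)>0$. By Theorem 3, the smallest peak spending rate is certified by an integrable, positive price of time $\lambda$. Every optimal schedule spends at a constant rate.

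# Supplementary material

## A Proofs

### A.1 Tools and Weak Duality

We use three classical results.

**Kellerer's theorem** ([9]; see also [2, Proposition 2.1]). A Borel subset of $\mathcal Z$ that is null for every coupling of $(\rho,\mu_1,\dots,\mu_m)$ is negligible.

**The Yosida–Hewitt decomposition** [16]. On a probability space $(\Omega,P)$, every positive linear functional on $L^\infty(P)$ has the form $\varphi\mapsto\int\lambda\varphi\,dP+\Lambda^s(\varphi)$, where $\lambda\ge0$ is integrable and $\Lambda^s$ is positive and singular. Singular means that there are sets $\Omega_n$ with $P(\Omega_n)\to0$ such that $\Lambda^s(\varphi)=\Lambda^s(\mathbf 1_{\Omega_n}\varphi)$ for all $n$ and $\varphi$.

**Komlós' theorem** [10]. A bounded sequence in $L^1(P)$ has a subsequence such that the Cesàro means of all its further subsequences converge almost everywhere to one integrable function. By a diagonal argument, this can be arranged for countably many sequences at once.

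We first prove weak duality. Let $(\lambda,f)$ be admissible and let $t>\mathrm{EOT}^{\rm rel}_c$ be real. There are partial plans $\gamma^n$ with $L^{\gamma^n}\le t$ and $|\gamma^n|\to1$. They are concentrated on $\{c<\infty\}$, so $\int\oplus f\,d\gamma^n_a\le t\lambda(a)$ for almost every $a$. We integrate in $a$. Since $p_k^{\gamma^n}\le1$ and $p_k^{\gamma^n}\to1$ in measure, dominated convergence gives

$$
J(f)\le t\int\lambda\,d\rho.\tag{2}
$$

In particular, $\mathrm D_c\le\mathrm{EOT}^{\rm rel}_c$.

### A.2 Proof of Theorem 2

The proof uses four lemmas. The first shows that integrable multipliers suffice as soon as the inequality constraints can be met.

Let $\mathcal M_c$ be the cone of those $\gamma\in\mathcal M$ for which the $p_k^\gamma$ and $a\mapsto\int|c_a|\,d\gamma_a$ are essentially bounded. It is stable under restriction to Borel sets.

**Lemma 1.** *Let $c$ be a cost and let $v:\mathcal Z\to[0,\infty)$ be Borel with $v\le1+|c|$. Let $b\in L^\infty(\rho)$, $s_k\in L^\infty(\mu_k)$ and $r\in\mathbb R$. Assume that:*

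- *(a) some $\gamma^*\in\mathcal M_c$ satisfies $L^{\gamma^*}\le b$ and $p_k^{\gamma^*}\le s_k$ for all $k$;*
- *(b) $\int\lambda b\,d\rho+\sum_k\int h_ks_k\,d\mu_k\ge r$ for all nonnegative integrable $\lambda,h_1,\dots,h_m$ such that $v\le\lambda c+\oplus h$ q.e. on $\{c<\infty\}$.*

*Then for every $\varepsilon>0$ there is $\gamma\in\mathcal M_c$ with*

$$
L^\gamma\le b+\varepsilon,\qquad p_k^\gamma\le s_k+\varepsilon\ \text{ for all }k,\qquad\int v\,d\gamma\ge r-\varepsilon.\tag{3}
$$

**Proof.** Let $B=\mathbb R\times L^\infty(\rho)\times\prod_kL^\infty(\mu_k)$, with positive cone $B_+$. If the conclusion fails, then $(-r,b,s_1,\dots,s_m)$ lies outside the norm closure of the convex cone

$$
\Big\{\Big(-\int v\,d\gamma,\ L^\gamma,\ p_1^\gamma,\dots,p_m^\gamma\Big):\gamma\in\mathcal M_c\Big\}+B_+ .
$$

By the Hahn–Banach theorem, some continuous functional $(\xi,\Lambda,H_1,\dots,H_m)$ is nonnegative on this cone and negative at that point. Its components are positive functionals, since the cone contains $B_+$.

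Decompose $\Lambda$ and $H_k$ into densities $\lambda,h_k$ and singular parts $\Lambda^s,H_k^s$. Let $A_n$ and $X_{k,n}$ be the sets of vanishing measure that carry the singular parts. For $\gamma\in\mathcal M_c$ put

$$
R(\gamma)=\int(\lambda c+\oplus h-\xi v)\,d\gamma,\qquad S(\gamma)=\Lambda^s(L^\gamma)+\sum_kH_k^s(p_k^\gamma).
$$

The integrand in $R(\gamma)$ is $\gamma$-integrable. The separation says that $R+S\ge0$ on $\mathcal M_c$ and that

$$
\Big[\int\lambda b\,d\rho+\sum_k\int h_ks_k\,d\mu_k\Big]+\Big[\Lambda^s(b)+\sum_kH_k^s(s_k)\Big]<\xi r.\tag{4}
$$

Let $E_n=\{a\in A_n\}\cup\bigcup_k\{x_k\in X_{k,n}\}$ and fix $\gamma\in\mathcal M_c$. Restricting $\gamma$ to $E_n$ changes neither its load on $A_n$ nor its $k$-th density on $X_{k,n}$. Hence

$$
S(\mathbf 1_{E_n}\gamma)=S(\gamma),\qquad S(\mathbf 1_{E_n^c}\gamma)=0.
$$

Also $\gamma(E_n)\to0$, so $R(\mathbf 1_{E_n}\gamma)\to0$ and $R(\mathbf 1_{E_n^c}\gamma)\to R(\gamma)$. Applying $R+S\ge0$ to the two restrictions gives $S(\gamma)\ge0$ and $R(\gamma)\ge0$ separately.

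By (a), the two brackets in (4) are at least $R(\gamma^*)$ and $S(\gamma^*)$ respectively, so both are nonnegative. Thus $\xi>0$, and we may assume $\xi=1$. The first bracket is then smaller than $r$.

By (b), the Borel set $W=\{c<\infty,\ \lambda c+\oplus h<v\}$ is therefore not negligible. By Kellerer's theorem, some coupling of $(\rho,\mu_1,\dots,\mu_m)$ charges $W\cap\{|c|\le n\}$ for some $n$. Its restriction to this set belongs to $\mathcal M_c$ and has $R<0$, a contradiction. ∎

**Lemma 2.** *Let $c\ge0$ and let $v$ be as in Lemma 1. Let $\gamma^n\in\mathcal M$ be such that $L^{\gamma^n}$ and $p_k^{\gamma^n}$ are uniformly bounded and converge in measure to $b$ and $s_k$, and $\int v\,d\gamma^n\to r$. Then (3) has a solution in $\mathcal M_c$ for every $\varepsilon>0$.*

**Proof.** Condition (a) holds with $\gamma^*=0$. For (b), integrate $v\le\lambda c+\oplus h$ against $\gamma^n$ and use dominated convergence. ∎

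When the target load is negative, condition (a) asks us to give almost every agent a prescribed positive utility. The next two lemmas do this. For a Borel utility $u:\mathcal Z\to[0,\infty)$, write $U^\gamma(a)=\int u(a,x)\,\gamma_a(dx)$.

**Lemma 3 (Exchange).** *Let $b:\mathcal A\to[0,1]$ and $M,Q:\mathcal A\to[0,\infty)$ be Borel, with $Q$ integrable and $u(a,x)\le M(a)$. Suppose that partial plans $\sigma^n$ satisfy $q^{\sigma^n}\le Q$, $U^{\sigma^n}\le b$, and $U^{\sigma^n}\to b$ in measure. Then for every $\varepsilon\in(0,1)$ there is $\gamma\in\mathcal M$ with $U^\gamma=b$ and $p_k^\gamma\le1+\varepsilon$ for all $k$.*

**Proof.** Discard the agents with $b=0$, and divide $u$ and $M$ by $b$. We may thus assume $b=1$, with $\rho$ a finite measure. For $K\ge1$, let $\mathcal G_K$ be the set of $\gamma\in\mathcal M$ with $U^\gamma\le1$ and $p_k^\gamma\le K$ for all $k$. Define the deficit $\Delta(\gamma)=\int(1-U^\gamma)\,d\rho$. By assumption, $\Delta(\sigma^n)\to0$.

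*Step 1: one exchange.* Fix $\eta>0$. Let $\gamma\in\mathcal G_K$ with $1\le K\le2$, and let $\sigma\in\mathcal G_1$ with $q^\sigma\le Q$. Each agent will receive a fraction $\theta(a)$ of its share in $\sigma$. To make room, we remove a fraction $\alpha(x)$ of $\gamma$. These fractions are to solve

$$
\alpha_k=(p_k^{\theta\sigma}-\eta)^+,\qquad\alpha(x)=\max_k\alpha_k(x_k),\qquad\theta=1-U^\gamma+U^{\alpha\gamma}.\tag{5}
$$

Read from left to right, (5) defines an order-preserving map on the functions $\theta:\mathcal A\to[0,1]$. Its iterates starting from $0$ increase, and by monotone convergence their limit solves (5). Set

$$
\gamma'=(1-\alpha)\gamma+\theta\sigma .
$$

Then $p_k^{\gamma'}\le(1-\alpha_k)K+\alpha_k+\eta\le K+\eta$ and $U^{\gamma'}=1-\theta(1-U^\sigma)$. Hence

$$
\gamma'\in\mathcal G_{K+\eta},\qquad\Delta(\gamma')\le\Delta(\sigma).\tag{6}
$$

*Step 2: the exchange is small.* We claim that there is $\delta(\eta)>0$, independent of $K$, $\gamma$ and $\sigma$, such that

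$$
\Delta(\gamma)\le\delta(\eta)\quad\Longrightarrow\quad\|\gamma'-\gamma\|_{\rm TV}\le\eta.\tag{7}
$$

For $s\ge0$, let $e_s(a)=\int(\alpha-s)^+\,d\gamma_a$. From $\alpha\le s+(\alpha-s)^+$ and $U^\gamma\le1$ we get

$$
(\theta-s)^+\le1-U^\gamma+Me_s.\tag{8}
$$

From $\theta\le s+\eta+(\theta-s-\eta)^+$ and $p_k^\sigma\le1$ we get

$$
(\alpha_k-s)^+\le p_k^{(\theta-s-\eta)^+\sigma}.
$$

Since $p_k^\gamma\le2$ and $q^\sigma\le Q$, it follows that

$$
\int e_s\,d\rho\le2\sum_k\int(\alpha_k-s)^+\,d\mu_k\le2m\int(\theta-s-\eta)^+Q\,d\rho.\tag{9}
$$

Consider any sequence of triples $(K,\gamma,\sigma)$ as in Step 1 along which $\Delta(\gamma)\to0$. Suppose that $(\theta-s-\eta)^+\to0$ in measure. By (9) and dominated convergence, $e_s\to0$ in $L^1(\rho)$. As $M$ is a fixed finite function, $Me_s\to0$ in measure. Then (8) gives $(\theta-s)^+\to0$ in measure.

We have $(\theta-s)^+=0$ for $s\ge1$. Descending through finitely many multiples of $\eta$, we conclude that $\theta\to0$ in measure and $e_0\to0$ in $L^1(\rho)$. Therefore

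$$
\|\gamma'-\gamma\|_{\rm TV}\le\int e_0\,d\rho+\int\theta Q\,d\rho\longrightarrow0 .
$$

The sequence was arbitrary, which proves (7).

*Step 3: iteration.* Let $\eta_j=2^{-j}\varepsilon$ for $j\ge1$. After passing to a subsequence, assume $\Delta(\sigma^j)\le\delta(\eta_j)$. Start with $\gamma^1=\sigma^1$, and obtain $\gamma^{j+1}$ by applying Step 1 to $\gamma^j$, $\sigma^{j+1}$ and $\eta_j$. By induction, (6) and (7) give

$$
\gamma^j\in\mathcal G_{1+\eta_1+\dots+\eta_{j-1}},\qquad\Delta(\gamma^j)\le\Delta(\sigma^j),\qquad\|\gamma^{j+1}-\gamma^j\|_{\rm TV}\le\eta_j .
$$

So $\gamma^j$ converges in total variation to some $\gamma\in\mathcal M$ with $p_k^\gamma\le1+\varepsilon$. For every $R>0$,

$$
\int_{\{M\le R\}}|U^{\gamma^j}-U^\gamma|\,d\rho\le R\,\|\gamma^j-\gamma\|_{\rm TV}\longrightarrow0 .
$$

Since $\Delta(\gamma^j)\to0$, we obtain $U^\gamma=1$. ∎

We now remove the bounds $M$ and $Q$.

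**Lemma 4.** *Let $u:\mathcal Z\to[0,\infty)$ be Borel. Suppose that partial plans $\sigma^n$ satisfy $U^{\sigma^n}\le1$ and $\int U^{\sigma^n}d\rho\to1$. Then for every $s<1$ there is a partial plan $\gamma$ such that $U^\gamma$ is essentially bounded and $U^\gamma\ge s$.*

**Proof.** For integers $R\ge1$, put $U_R^n(a)=\int u\mathbf 1_{\{u\le R\}}\,d\sigma^n_a$. The hypotheses are preserved by taking Cesàro means of a subsequence. By Komlós' theorem, we may therefore assume that $q^{\sigma^n}\to q\in L^1(\rho)$ and $U_R^n\to V_R$ almost everywhere, for every $R$. The functions $V_R$ increase to some $V\le1$. Fix $\varepsilon\in(0,1)$. We supply the utilities $V$ and $1-V$ separately.

*The part $V$.* Let $M(a)$ be the least $R$ with $V_R(a)\ge V(a)-\varepsilon$. Put

$$
b(a)=V_{M(a)}(a),\qquad b_n(a)=U^n_{M(a)}(a),
$$

so that $b_n\to b$ almost everywhere. Multiply each share $\sigma_a^n$ by $\mathbf 1_{\{q^{\sigma^n}\le q+1\}}\min(1,b/b_n)$, where the minimum is $1$ if $b_n=0$. The resulting partial plans satisfy the hypotheses of Lemma 3 for the utility $u\mathbf 1_{\{u\le M(a)\}}$, with $Q=q+1$. Restricting the measure given by that lemma to $\{u\le M(a)\}$, we get $\gamma'\in\mathcal M$ with

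$$
p_k^{\gamma'}\le1+\varepsilon,\qquad U^{\gamma'}=b\ge V-\varepsilon .
$$

*The part $1-V$.* Choose $n_R\ge R$ with $\|U_R^{n_R}-V_R\|_{L^1}\le1/R$, and restrict $\sigma^{n_R}$ to $\{u>R\}$. This partial plan has mass at most $1/R$, so its densities $p_k$ tend to $0$ in measure as $R\to\infty$. Its utilities lie in $[0,1]$ and tend to $1-V$ in $L^1(\rho)$.

Apply Lemma 2 with cost $u$ and $v=u$. For $\delta_j=2^{-j}\varepsilon$, $j\ge1$, it gives $\gamma^j\in\mathcal M$ with

$$
p_k^{\gamma^j}\le\delta_j,\qquad U^{\gamma^j}\le1-V+\delta_j,\qquad\int U^{\gamma^j}d\rho\ge\int(1-V)\,d\rho-\delta_j .
$$

Then $\|U^{\gamma^j}-(1-V)\|_{L^1}\le3\delta_j$, so $U^{\gamma^j}\to1-V$ almost everywhere. Give agent $a$ the share $\gamma_a^j$ for the least $j$ such that $U^{\gamma^j}(a)\ge1-V(a)-\varepsilon$. This defines $\gamma''\le\sum_j\gamma^j$ with

$$
p_k^{\gamma''}\le\varepsilon,\qquad1-V-\varepsilon\le U^{\gamma''}\le2 .
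$$

Thus $(\gamma'+\gamma'')/(1+2\varepsilon)$ is a partial plan whose utility is bounded and at least $(1-2\varepsilon)/(1+2\varepsilon)$. It remains to take $\varepsilon$ small. ∎

**Proof of Theorem 2.** By weak duality, it suffices to prove $\mathrm{EOT}^{\rm rel}_c\le t$ for every real $t>\mathrm D_c$.

For every such $t$, inequality (2) holds for all admissible pairs. If $\int\lambda\,d\rho>0$, this follows by normalizing the pair. If $\int\lambda\,d\rho=0$, we must show $J(f)\le0$. When $\mathrm{EOT}^{\rm rel}_c<\infty$, this follows from Appendix A.1. Otherwise $\mathrm D_c>-\infty$ by assumption, so a normalized admissible pair exists. Adding to it large multiples of $(\lambda,f)$ shows that $J(f)>0$ would contradict $\mathrm D_c<\infty$.

We next find a partial plan $\gamma^*\in\mathcal M_c$ with $L^{\gamma^*}\le t$. If $t\ge0$, take $\gamma^*=0$. If $t<0$, choose $t'\in(\mathrm D_c,t)$ and let $u=c^-/|t'|$, where $c^-=\max(-c,0)$.

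We check the hypotheses of Lemma 1 for the cost $u$, with $v=u$ and $b=s_k=r=1$. The zero measure satisfies (a). For (b), suppose $u\le\lambda u+\oplus h$ q.e., with $\lambda,h_k\ge0$ integrable. Then $(1-\lambda)^+u\le\oplus h$ q.e. Multiplying by $t'<0$ shows that $((1-\lambda)^+,t'h)$ is admissible for $c$. Inequality (2) at level $t'$ gives

$$
J(h)\ge\int(1-\lambda)^+\,d\rho\ge1-\int\lambda\,d\rho,
$$

which is (b).

Dividing the solutions of (3) by $1+\varepsilon$ and letting $\varepsilon\to0$, we obtain partial plans as in Lemma 4. Apply that lemma with $s=t/t'<1$, and let $\gamma^*$ be the restriction of the resulting measure to $\{c<0\}$. Then $\gamma^*\in\mathcal M_c$ and $L^{\gamma^*}=t'U^{\gamma^*}\le t$.

Finally, apply Lemma 1 to $c$ with $v=1$, $b=t$ and $s_k=r=1$. We have just proved (a). If $1\le\lambda c+\oplus h$ q.e. on $\{c<\infty\}$, then $(\lambda,(1-h_1,-h_2,\dots,-h_m))$ is admissible. So (2) gives $1-J(h)\le t\int\lambda\,d\rho$, which is (b).

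Dividing a solution of (3) by $1+\varepsilon$ yields a partial plan of mass at least $(1-\varepsilon)/(1+\varepsilon)$ and load at most $(t+\varepsilon)/(1+\varepsilon)$. Letting $\varepsilon\to0$ gives $\mathrm{EOT}^{\rm rel}_c\le t$. ∎

### A.3 Proof of Theorem 1

We have to complete partial plans at a small cost to every agent. We first describe how additional mass is distributed among the agents.

In all three cases there is a Borel set $A_0$ with $\rho(A_0)>0$ such that $c_a<\infty$ $\bar\mu$-a.e. for $a\in A_0$. In case (i), choose it so that $\int c_a^+\,d\bar\mu$ is bounded on $A_0$. Let $\kappa=2/\rho(A_0)$, and define

$$
\bar c(x)=\min\big\{n\in\mathbb N,\ n\ge1:\ \rho\{a\in A_0:c(a,x)\le n\}\ge1/\kappa\big\},
$$

$$
G(x)=\{a\in A_0:c(a,x)\le\bar c(x)\}.
$$

By Fubini's theorem, $\bar c$ is Borel and finite $\bar\mu$-a.e. Markov's inequality gives $\bar c(x)\le1+\kappa\int_{A_0}c^+(a,x)\,\rho(da)$, so $\bar c\in L^1(\bar\mu)$ in case (i).

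Let $\pi$ be a finite measure on $\mathcal X$ whose marginals are absolutely continuous with respect to the $\mu_k$, and such that $\int\bar c\,d\pi<\infty$. Define $\hat\pi\in\mathcal M$ by

$$
\hat\pi_a(dx)=\frac{\mathbf 1_{\{a\in G(x)\}}}{\rho(G(x))}\,\pi(dx).
$$

Its marginal on $\mathcal X$ is $\pi$, and

$$
L^{\hat\pi}\le\kappa\int\bar c\,d\pi.\tag{10}
$$

In case (i), taking $\pi=\bar\mu$ shows that $\mathrm{EOT}_c<\infty$. In cases (ii) and (iii), $\mathrm D_c>-\infty$. So Theorem 2 applies, and it remains to prove $\mathrm{EOT}_c\le t$ for every real $t>\mathrm{EOT}^{\rm rel}_c$.

When $\bar c$ is not integrable, we need one more lemma. Let $w_k(x_k)$ be the least integer $j\ge1$ such that

$$
\bar\mu_{-k}\{\bar c(x_k,\cdot)>j\}\le\frac1{4m-2}.
$$

The function $w_k$ is Borel and finite $\mu_k$-a.e.

**Lemma 5 (Completion).** *Let $j_0\ge1$. Let $\beta_k\ll\mu_k$ be probability measures such that, for all $k$, $\bigotimes_{l\ne k}\beta_l\le2\bar\mu_{-k}$ and $w_k\le j_0$ $\beta_k$-a.e. Let $\tau_k\ll\mu_k$ be positive measures with the same finite mass $\tau$. Then there is a measure $\pi$ on $\mathcal X$ with marginals $\tau_k+(2m-1)\tau\beta_k$ and*

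$$
\int\bar c\,d\pi\le\sum_k\int w_k\,d\tau_k+mj_0\tau .
$$

**Proof.** The set $\{\bar c(x_k,\cdot)\le w_k(x_k)\}$ has measure at least $\frac{2m-2}{2m-1}$ under $\bigotimes_{l\ne k}\beta_l$. Let $N_k(x_k,\cdot)$ be this product measure conditioned on that set. Put $\pi^0=\sum_k\tau_k(dx_k)N_k(x_k,\cdot)$. Then $\int\bar c\,d\pi^0\le\sum_k\int w_k\,d\tau_k$.

The $l$-th marginal of $\pi^0$ is $\tau_l+\nu_l$, where $\nu_l$ has mass $(m-1)\tau$ and

$$
\nu_l\le(m-1)\tau\,\frac{2m-1}{2m-2}\,\beta_l=\big(m-\tfrac12\big)\tau\beta_l .
$$

Hence $\tau_l^1=(m-\frac12)\tau\beta_l-\nu_l$ is a positive measure of mass $\tau/2$, concentrated on $\{w_l\le j_0\}$. The $l$-th marginal of $\pi^0$ equals $\tau_l-\tau_l^1+(m-\frac12)\tau\beta_l$.

Repeat the construction with $(\tau_k^1)_k$ to get $\pi^1$ and $(\tau_k^2)_k$, and so on. The marginals of $\pi=\sum_{i\ge0}\pi^i$ telescope to $\tau_l+(2m-1)\tau\beta_l$. For $i\ge1$ we have $\int\bar c\,d\pi^i\le mj_02^{-i}\tau$, which gives the bound. ∎

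**Proof of Theorem 1.** Fix a real $t>\mathrm{EOT}^{\rm rel}_c$ and partial plans $\gamma^n$ with $L^{\gamma^n}\le t$ and $|\gamma^n|\to1$.

**Case (i).** Fix $\varepsilon\in(0,1)$. The functions $r_k^n=1-(1-\varepsilon)p_k^{\gamma^n}$ take values in $[\varepsilon,1]$ and tend to $\varepsilon$ in $L^1(\mu_k)$. Their integral $z_n$ does not depend on $k$. Put

$$
\pi^n=z_n^{1-m}\prod_kr_k^n(x_k)\,\bar\mu .
$$

The density of $\pi^n$ is at most $\varepsilon^{1-m}$ and tends to $\varepsilon$ in measure. So $\int\bar c\,d\pi^n\to\varepsilon\int\bar c\,d\bar\mu$. The measure $(1-\varepsilon)\gamma^n+\hat\pi^n$ is a plan, and (10) gives

$$
\mathrm{EOT}_c\le(1-\varepsilon)t+\kappa\varepsilon\int\bar c\,d\bar\mu .
$$

Letting $\varepsilon\to0$ concludes this case.

**Cases (ii) and (iii).** There is a constant $C\ge0$ such that

$$
L^\sigma\ge-C|\sigma|\qquad\text{for all }\sigma\in\mathcal M.\tag{11}
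$$

In case (ii), take $C=0$. In case (iii), take $\sup c^-$ divided by the smallest positive mass of an agent. We will cut $\mathcal X$ into blocks and approximate each block with its own precision.

*Step 1: blocks.* Let $\zeta_j=\sum_k\mu_k\{w_k>j\}$, which tends to $0$. Fix $j_0\ge1$ with $\zeta_{j_0}\le1/(4m)$. Put

$$
B_{j_0}=\{\max_kw_k(x_k)\le j_0\},\qquad B_j=\{\max_kw_k(x_k)=j\}\quad(j>j_0),
$$

and let $\gamma^{n,j}$ be the restriction of $\gamma^n$ to $\mathcal A\times B_j$. By (11), its loads lie in $[-C,t+C]$. By Komlós' theorem we may assume that, for all $j$ and $k$,

$$
p_k^{\gamma^{n,j}}\to p_{k,j},\qquad L^{\gamma^{n,j}}\to\ell_j\qquad\text{almost everywhere.}
$$

The integral $r_j=\int p_{k,j}\,d\mu_k$ does not depend on $k$, and $p_{k,j}=0$ on $\{w_k>j\}$. The mass of $\gamma^n$ outside the blocks $B_{j_0},\dots,B_I$ is at most $\zeta_I$. Using $|\gamma^n|\to1$ and (11), we deduce

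$$
\sum_{j\ge j_0}p_{k,j}=1,\qquad\sum_{j=j_0}^I\ell_j\le t+C\zeta_I\quad\text{for all }I\ge j_0.\tag{12}
$$

*Step 2: one block.* We claim that for every $j\ge j_0$ and $\delta>0$ there is $\sigma\in\mathcal M$ with

$$
p_k^\sigma\le p_{k,j}\ \text{ for all }k,\qquad|\sigma|\ge r_j-\delta,\qquad L^\sigma\le\ell_j+\delta.\tag{13}
$$

For every $\eta>0$ there is $\sigma'\in\mathcal M$ with

$$
\int(p_k^{\sigma'}-p_{k,j})^+\,d\mu_k\le\eta\ \text{ for all }k,\qquad|\sigma'|\ge r_j-\eta,\qquad L^{\sigma'}\le\ell_j+\eta .
$$

In case (ii), this follows from Lemma 2 with $v=1$. In case (iii), take $\sigma'=\gamma^{n,j}$ with $n$ large.

Multiply $\sigma'$ by $\prod_k\min(1,p_{k,j}/p_k^{\sigma'})(x_k)$. The new densities are at most $p_{k,j}$. The mass removed is at most $m\eta$, and by (11) the loads increase by at most $Cm\eta$. Taking $\eta$ small proves (13).

*Step 3: gluing.* Let $0<\varepsilon\le1/(4m)$. For each $j\ge j_0$, choose $\sigma^j$ satisfying (13) with $\delta=\varepsilon2^{-j}/j$. By (11) and (12), $\sigma=\sum_j\sigma^j$ is a partial plan with $L^\sigma\le t+\varepsilon$. Its missing marginals

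$$
\tau_k=\sum_j(p_{k,j}-p_k^{\sigma^j})\,\mu_k
$$

have a common mass $\tau\le\varepsilon$. The $j$-th term is concentrated on $\{w_k\le j\}$, so $\int w_k\,d\tau_k\le\varepsilon$.

Let $\beta_k$ be the $k$-th marginal of $\sigma^{j_0}/|\sigma^{j_0}|$. We have $|\sigma^{j_0}|\ge1-\zeta_{j_0}-\varepsilon\ge1-\frac1{2m}$, and $(1-\frac1{2m})^{m-1}\ge\frac12$. So Lemma 5 applies and gives a measure $\pi$ with $\int\bar c\,d\pi\le m(1+j_0)\varepsilon$.

Put $\vartheta=(2m-1)\tau/|\sigma^{j_0}|$, so that $\vartheta\le2m\varepsilon<1$. Then

$$
\gamma=\sigma-\vartheta\sigma^{j_0}+\hat\pi
$$

belongs to $\mathcal M$ and has marginals $\mu_1,\dots,\mu_m$. By (10) and (11),

$$
L^\gamma\le t+\varepsilon+2mC\varepsilon+\kappa m(1+j_0)\varepsilon .
$$

Since $j_0$ does not depend on $\varepsilon$, we conclude that $\mathrm{EOT}_c\le t$. ∎

### A.4 Proof of Proposition 1

Let $\mathcal A=\{1,2,\dots\}$ with $\rho(a)=3\cdot4^{-a}$. Let $\mathcal X_1=\mathcal X_2=\mathbb Z$ and $\mu_1=\mu_2=\mu$, where $\mu(0)=1/2$ and $\mu(x)=2^{-|x|-2}$ for $x\ne0$. Define

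$$
c_a(x,y)=\begin{cases}2^{-a}&\text{if }x=y=0,\\0&\text{if }x=y\ne0,\\-1&\text{if }(x,y)=(a,-a),\\2^{|x|+1}&\text{otherwise.}\end{cases}
$$

*Primal value.* A plan concentrated on $\{x=y\}$ with $\gamma\{(a,0,0)\}=2^{-a-1}$ has all loads equal to $1/6$.

Now let $\gamma$ be any plan with loads at most $t<\infty$. Put $r_a=\gamma\{(a,0,0)\}$, $s_a=\gamma\{(a,a,-a)\}$ and $S=\sum_a2^as_a$. The constraint on agent $a$ gives $2^{-a}r_a-s_a\le3\cdot4^{-a}t$. Hence $\sum_ar_a\le S+3t$.

The two marginals are equal, so the off-diagonal mass leaving $-a$ equals the off-diagonal mass entering $-a$. It is therefore at least $s_a$, and it costs $2^{a+1}$ per unit for every agent. The off-diagonal mass leaving $0$ is $\frac12-\sum_ar_a$, and it costs $2$ per unit. Thus

$$
t\ge\int c\,d\gamma\ge\sum_a(2^{a+1}-1)s_a+2\Big(\frac12-\sum_ar_a\Big)\ge S+\frac12-\sum_ar_a .
$$

So $S<\infty$ and $t\ge\frac12-3t$, that is, $t\ge1/8$.

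*Dual value.* Let $(\lambda,f)$ be admissible and put $e=f_1(0)+f_2(0)$. All points have positive mass, so the constraints hold everywhere. Those at $x=y\ne0$ give $J(f)\le e/2$. Those at $(a,0,0)$ and $(a,a,-a)$ give

$$
f_1(a)+f_2(-a)\le-\lambda(a)\le-2^ae .
$$

If $e>0$, then $\sum_a2^{-a-2}(|f_1(a)|+|f_2(-a)|)=\infty$, which contradicts integrability. Hence $e\le0$ and $\mathrm D_c\le0$. ∎

### A.5 Proof of Theorem 3

*Part 1.* By Theorem 1 and its proof, $\mathrm D_c=\mathrm{EOT}_c^{\rm rel}=\mathrm{EOT}_c$ is finite. Let $(\lambda^n,f^n)$ be a maximizing sequence with $\int\lambda^n\,d\rho=1$. By adding constants with sum zero, we may assume $\int f_k^n\,d\mu_k=J(f^n)/m$ for all $k$.

We use $\bar c$, $G$ and $\kappa$ from Appendix A.3. Since $\rho(G(x))\ge1/\kappa$, the set $G(x)\cap\{\lambda^n\le\kappa\}$ has positive measure. The constraint for an agent in this set gives $\oplus f^n\le\kappa\bar c$, $\bar\mu$-a.e. Integrating out all coordinates but one, we get

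$$
f_k^n(x_k)\le\varphi_k(x_k):=\kappa\int\bar c(x_k,\cdot)\,d\bar\mu_{-k}+\sup_n|J(f^n)|,
$$

and $\varphi_k$ is integrable.

The nonnegative functions $\lambda^n$ and $\varphi_k-f_k^n$ are bounded in $L^1$. By Komlós' theorem, the Cesàro means of a subsequence of $(\lambda^n,f^n)$ converge almost everywhere to an admissible pair $(\lambda,f)$. Fatou's lemma gives $\int\lambda\,d\rho\le1$ and $J(f)\ge\mathrm D_c$. Together with (2), this yields

$$
\mathrm D_c\le J(f)\le\mathrm D_c\int\lambda\,d\rho .
$$

If $\mathrm D_c>0$, it follows that $\int\lambda\,d\rho=1$. If $\mathcal A$ is finite, this equality passes directly to the limit. In both cases $(\lambda,f)$ solves the dual problem.

*Part 2.* If $\lambda$ vanished on a set of positive measure, then $\oplus f\le0$ would hold $\bar\mu$-a.e., because $c$ is finite. This would contradict $J(f)>0$.

Let $\gamma$ be an optimal plan. For almost every $a$,

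$$
\int\oplus f\,d\gamma_a\le\lambda(a)L^\gamma(a)\le\lambda(a)\,\mathrm{EOT}_c .
$$

The two outer terms have the same integral, so both inequalities are equalities. Hence $L^\gamma=\mathrm{EOT}_c$, and $\oplus f=\lambda c$ holds $\gamma$-a.e.

Conversely, suppose that $\oplus f=\lambda c$ holds $\gamma$-a.e. and that $L^\gamma$ equals a constant $t$. Then $t=\int\lambda L^\gamma\,d\rho=J(f)=\mathrm{EOT}_c$, so $\gamma$ is optimal. ∎

### A.6 Proof of Proposition 2

In each example, Theorem 1 applies and we exhibit a plan $\gamma$ with bounded loads such that $L^\gamma<\mathrm{EOT}_c$ almost everywhere. Every normalized admissible pair then satisfies $J(f)\le\int\lambda L^\gamma\,d\rho<\mathrm{EOT}_c=\mathrm D_c$, so the dual problem has no solution. We take $m=2$ and let $\mathcal X_2$ be a single point.

*Part 1.* Let $\mathcal A=\mathcal X_1=[0,1]$ with Lebesgue measure. Put $\phi(a)=(a+a^2)/2$ and $c(a,x)=-\mathbf 1_{\{x\le\phi(a)\}}$. Every plan satisfies $\int_0^sL^\gamma(a)\,da\ge-\phi(s)$. Dividing by $s$ and letting $s\to0$ gives $\mathrm{EOT}_c\ge-1/2$. The plan $\gamma_a=\phi'(a)\delta_{\phi(a)}$ has loads $-\frac12-a$. It is therefore optimal, and its loads are nonconstant and almost everywhere below $\mathrm{EOT}_c=-1/2$.

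*Part 2.* Let $\mathcal A=\mathcal X_1=\{1,2,\dots\}$, with mass $2^{-n}$ at $n$. Put $c(a,a)=a/(a+1)$, and $c(a,x)=2^x$ for $x\ne a$. The plan $\gamma_a=\delta_a$ has all loads below $1$.

Suppose that some plan has all loads at most $t<1$. Then agent $x$ carries at most a fraction $t(x+1)/x$ of the mass at $x$. The rest of that mass contributes at least $1-t(x+1)/x$ to $\int c\,d\gamma$. Summing over $x$ gives $\int c\,d\gamma=\infty$, which contradicts $\int L^\gamma\,d\rho\le t$. Hence $\mathrm{EOT}_c=1$. ∎
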